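# A Polynomial-Time Margin-Free Algorithm for Low-Rank Online Classification on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online node classifiers often represent the $n$ nodes of a graph by $d$ Laplacian eigenvectors and learn a linear model on them. Since the graph is known in advance, the Halving algorithm learns such a model with $O(d\log n)$ mistakes, but it takes time $n^{O(d)}$. The usual efficient algorithms have bounds that depend on the margin or on numerical precision. In this paper, we give a polynomial-time algorithm that makes $\exp(O(\sqrt d\log d))\log n$ expected mistakes for every graph, node order and margin. More generally, with time exponent $O(\tau)$ it makes $d^{O(\sqrt{d/\tau})}\log n$ mistakes. We then show that the square root cannot be improved, assuming the hardness of a real-valued version of learning parity with noise (LPN) that we formulate here. Under this assumption, the best polynomial-time mistake bound is $\exp(d^{1/2\pm o(1)})\log n$ for $d\le\log^2n$, and it changes from $n^{o(1)}$ to $n^{\Omega(1)}$ at rank $(\log n)^{2\pm o(1)}$. The corresponding assumption over prime fields gives the lower bound $\exp(d^{1/4-o(1)})\log n$.**

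***Keywords*—Online Learning, Graph Node Classification, Mistake Bound, Computational Complexity**

## I. Introduction

In online node classification, the whole graph is given first, and its nodes then arrive one at a time to be labelled. Yang, Zhao, Zheng and Li [26] embed the nodes in $\mathbb R^d$ by Laplacian eigenvectors and run second-order linear algorithms on the embedding. Their aim is a tractable learner whose excess mistakes are logarithmic in the number of trials. However, their bounds contain a term quadratic in the comparator, which grows without limit as the margin shrinks.

Information-theoretically, no such term is needed. A known set of $n$ points in $\mathbb R^d$ has $n^{O(d)}$ linear labellings, so Halving [19] makes $O(d\log n)$ mistakes at any margin. Enumerating these labellings takes polynomial time only for constant $d$. Running Halving separately on blocks of affordable size gives $O(n^{1-1/d}\log n)$ mistakes, which is useless once $d$ reaches $\log n$. We therefore ask: *how many mistakes must a polynomial-time learner make if it knows the graph and assumes only that the rank-$d$ model is correct?*

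Our first result is unconditional. A polynomial-time learner makes
$$\exp\big(O(\sqrt d\,\log d)\big)\log n$$
expected mistakes (Theorem 1). This is $n^{o(1)}$ for every $d=o((\log n/\log\log n)^2)$. The learner is recursive. Each recursive call either removes about $\sqrt d$ dimensions or divides the number of undecided nodes by about $n^{1/\sqrt d}$, so the depth is $O(\sqrt d)$.

Our second result is a conditional lower bound with the same square root (Theorem 2). It also matches the trade-off between time and mistakes. Its proof encrypts upcoming labels in the coordinates of later nodes.

Both results concern worst-case complexity. The polynomial in the running time is large, and we report no experiments. When the features have few bits, cutting-plane methods give better bounds.

Section II reviews related work and Section III defines the problem. Section IV presents and analyzes the algorithm. Section V proves the lower bounds, and Section VI concludes. Two proofs are deferred to the Appendix.

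## II. Related Work

We review the vector and graph settings, and then the sources of our techniques.

**Vector-based Setting:** The second-order Perceptron [7] has a bound polynomial in the inverse margin. Cutting-plane learners [21] have bounds polynomial in the dimension and the number of bits per feature. Online learning with instances known in advance was studied in [2], [16]. The algorithms of [16], [8] minimize empirical error on non-separable labels, which is NP-hard for halfspaces.

Three recent works are closest to ours. Qian, Rakhlin and Zhivotovskiy [23] obtain margin-free $O(d\log n)$ bounds for the hinge and logistic losses, in time exponential in $d$. Attias, Hanneke and Ramaswami [1] attain the optimal mistake bound with $O(n^{d+1})$ consistency queries, where $d$ is the VC dimension. Wu [25] shows that polynomially many such queries do not suffice for general classes. Efficient margin-free results are also known when the learner chooses the order [10]. For adversarial order and unbounded $d$, we know of no earlier polynomial-time learner with $n^{o(1)}$ mistakes at every margin.

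**Graph-based Setting:** The graph Perceptron [14] and the second-order samplers of [12], [26] are efficient, but their bounds depend on a norm of the comparator. We use the low-rank model of [12], [26] without any condition on that norm.

**Techniques:** Trading dimension against the number of constraints is the idea behind the Kalai–Kleitman bound [18] and subexponential linear programming [17], [22]. The double counting in Lemma 3 is a form of the sampling lemma [9], [11], and predictors are combined by Weighted Majority [20]. Blum [3] used a tree of cryptographic keys to prove mistake lower bounds for a specially designed class. The splitting of keys into digits in Appendix A comes from lattice cryptography [5].

## III. Problem Setting

### A. Notations

Vectors and matrices are bold. We write $\log$ for the binary logarithm, $[n]=\{1,\dots,n\}$, and $|\mathbf X|$ for the bit length of a rational matrix $\mathbf X$. Throughout, $n\ge2$. We use the fact that feasibility of rational linear programs is decidable in polynomial time.

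### B. Low-Rank Linear Model

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb Q^{d\times n}$ be the embedding held by the learner. In [26], its rows are the $d$ computed eigenvectors of the graph Laplacian with the smallest eigenvalues. The class of linear labellings depends only on the row space of $\mathbf X$.

**Definition 1.** *The learner receives $\mathbf X$. A sequence $(i_1,y_1),\dots,(i_T,y_T)$ of distinct nodes with labels in $\{\pm1\}$ is fixed and hidden from it. In round $t$, the learner sees $i_t$, predicts a label, and then sees $y_t$. The sequence is* realizable *if some $\mathbf w$ satisfies $y_t\mathbf w^\top\mathbf x_{i_t}>0$ for all $t$.*

Our algorithm accepts every $\mathbf X$. The next lemma shows that our lower bounds also apply to graphs.

**Lemma 1.** *Let $\mathbf X$ have an all-ones row and rank $d'<n$. One can compute in polynomial time a connected weighted graph whose lowest $d'$ Laplacian eigenvectors span the row space of $\mathbf X$.*

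*Proof:* Let $\mathbf P$ be the orthogonal projection onto the row space, and let $\mathbf E=\mathbf 1\mathbf 1^\top/n$. Put
$$\mathbf L=\mathbf I-\mathbf E-\tfrac1{2n}(\mathbf P-\mathbf E).$$
The rows of $\mathbf L$ sum to zero. Since $\mathbf P-\mathbf E$ is an orthogonal projection, the off-diagonal entries of $\mathbf L$ are at most $-1/(2n)$. Hence $\mathbf L$ is the Laplacian of a connected graph. Its eigenvalue is $0$ on $\mathbf 1$, $1-1/(2n)$ on the rest of the row space, and $1$ on the orthogonal complement. ■

## IV. Algorithms

In this section, we first describe the geometry and a sampling distribution. We then give the recursive learner and extend it to selective sampling.

Fix an integer $1\le\tau\le d$ and set
$$D=\lceil\sqrt{d/\tau}\,\rceil,\qquad k=\tau D,\qquad R=\max\{8,\lceil n^{1/D}\rceil\}.\tag{1}$$
Then $d/k\le D$, $k\le2d$ and $R^D\ge n$.

### A. Alive Sets and Ambiguous Nodes

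After clearing denominators, assume that the entries of $\mathbf X$ are integers of absolute value at most $x_{\max}\ge1$. Let $\Gamma=d!\,x_{\max}^d+1$ and $c_i=\Gamma^i$. For $S\subseteq[n]$, define the polyhedron
$$\mathcal K_t(S)=\{\mathbf w:\ y_s\mathbf w^\top\mathbf x_{i_s}\ge c_{i_s}\ \text{ for } s<t,\quad \mathbf w^\top\mathbf x_i=c_i\ \text{ for } i\in S\}.$$

**Definition 2.** *A set $S$ is* alive *at round $t$ if $\mathcal K_t(S)\neq\emptyset$. A label $\sigma$ is* feasible *for node $i$ under $S$ if some $\mathbf w\in\mathcal K_t(S)$ has $\sigma\mathbf w^\top\mathbf x_i\ge c_i$. We write $A_t(S)$ for the set of* ambiguous *nodes, for which both labels are feasible.*

Each test is a linear program of polynomial size. On a realizable sequence, $\emptyset$ is always alive, because the target can be scaled up. The update is aggressive in the sense of [26]: every label enters $\mathcal K_t$, whether or not it was predicted correctly. Consequently, which sets are alive does not depend on the learner's random choices.

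**Lemma 2.** *The following hold.*

*(a) Every alive set has at most $d$ elements.*

*(b) If $i\in A_t(S)$, then $i\notin S$ and $S\cup\{i\}$ is alive at round $t$.*

*(c) Both $\mathcal K_t(S)$ and $A_t(S)$ can only shrink when $t$ or $S$ grows.*

*(d) $S$ is alive at round $t+1$ if and only if $y_t$ is feasible for $i_t$ under $S$ at round $t$.*

*Proof:* Suppose that the vectors of an alive set are linearly dependent. By Cramer's rule, a minimal dependent subset satisfies $\sum\lambda_i\mathbf x_i=\mathbf 0$ with nonzero integers $|\lambda_i|\le\Gamma-1$. Multiplying by a point of $\mathcal K_t(S)$ gives $\sum\lambda_i\Gamma^i=0$. This is impossible, since the highest term exceeds all the others together in absolute value. This proves (a).

For (b), the convex set $\mathcal K_t(S)$ contains points with $\mathbf w^\top\mathbf x_i\le-c_i$ and with $\mathbf w^\top\mathbf x_i\ge c_i$. So $i\notin S$, and some point has $\mathbf w^\top\mathbf x_i=c_i$. Parts (c) and (d) follow from the definitions. ■

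### B. Sampling a Subproblem

Let $F$ be alive at round $t_0$. Put $U=A_{t_0}(F)$ and $m=|U|$, and suppose $m\ge1$. For a round $t\ge t_0$ at which $F$ is alive, define
$$\mathcal F_t=\{S\subseteq U:\ |S|\le k,\ F\cup S\text{ is alive at round }t\},$$
$$p=\frac{kR^2}{m},\qquad Z_t=\sum_{S\in\mathcal F_t}p^{|S|},\qquad \mu_t(S)=\frac{p^{|S|}}{Z_t}.$$
Since $\emptyset\in\mathcal F_t$, we have
$$1\le Z_t\le\sum_{j\le k}\binom mj p^j\le\sum_{j\le k}\frac{(kR^2)^j}{j!}\le(3R^2)^k.\tag{2}$$

Call $S\in\mathcal F_t$ *good* if $|S|=k$ or $|A_t(F\cup S)|\le m/R$, and *bad* otherwise. A good set removes either many dimensions or most of the ambiguity.

**Lemma 3.** *The bad sets have $\mu_t$-probability at most $1/R$.*

*Proof:* Let $S$ be bad and let $i\in A_t(F\cup S)$. By Lemma 2, $i\in U\setminus S$ and $S\cup\{i\}\in\mathcal F_t$. Each member of $\mathcal F_t$ arises from at most $k$ such pairs $(S,i)$. Therefore
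$$p\cdot\frac mR\sum_{S\text{ bad}}p^{|S|}\le\sum_{S\text{ bad}}\ \sum_{i\in A_t(F\cup S)}p^{|S|+1}\le kZ_t.$$
Since $pm/R=kR$, the claim follows. ■

Let $\nu_t$ be $\mu_t$ conditioned on the good sets. We sample from it exactly by rejection. Choose a size $j\le k$ with probability proportional to $\binom mjp^j$, choose a uniform $j$-subset of $U$, and accept it if it is a good member of $\mathcal F_t$. By (2) and Lemma 3, the expected number of trials is at most $2(3R^2)^k$.

### C. The Recursive Learner

The learner runs PRED($\emptyset$) from round 1.

---

**Algorithm 1** PRED($F$): Recursive Margin-Free Prediction

**Input:** a set $F$ that is alive at the current round $t_0$. The call stops as soon as $F$ is no longer alive.

1. Compute $U=A_{t_0}(F)$ and $m=|U|$.
2. **If** $m=0$, then in every round predict $+1$ if it is feasible for $i_t$ under $F$, and $-1$ otherwise.
3. **Otherwise** repeat the following *epoch*, where $t$ denotes its first round.
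   - Draw $S_1,\dots,S_R$ independently from $\nu_t$.
   - Start the children PRED($F\cup S_j$), each with weight 1 and fresh randomness.
   - While some child is running, predict by the weighted majority of the running children. After each label, halve the weight of every child that erred, and then drop the children that have stopped.

---

Define the *level* of a call as
$$\lfloor(d-|F|)/k\rfloor+\lambda(m),$$
where $\lambda(m)$ is the least integer $\lambda\ge0$ with $m<R^\lambda$. Levels are nonnegative by Lemma 2(a), and level 0 forces $m=0$.

From a call to its child, neither term increases. The first term drops if $|S_j|=k$, and the second drops otherwise, because $S_j$ is good. By (1), the root has level at most $2D+1$.

The next two lemmas hold for any fixed sequence, realizable or not.

**Lemma 4.** *The expected number of epochs in a call is at most $6k$.*

*Proof:* Consider an epoch that starts at round $t$. The *lifetime* of $S\in\mathcal F_t$ is the last round, at most $T$, at which $F\cup S$ is alive. Lifetimes are determined by the sequence. The epoch lasts through the largest lifetime among $S_1,\dots,S_R$.

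Suppose that another epoch starts at round $t'$. Every member of $\mathcal F_{t'}$ either was bad at round $t$, or was good and strictly outlived all $R$ samples. By symmetry, an additional independent draw from $\nu_t$ strictly outlives all $R$ samples with probability at most $1/(R+1)$.

Let $Y_j$ be the value of $Z$ at the start of epoch $j$, or 0 if there is no such epoch. Together with Lemma 3, the above gives $\mathbb E[Y_{j+1}]\le(2/R)\,\mathbb E[Y_j]$. By (2),
$$\Pr[\text{epoch }j+1\text{ starts}]\le\mathbb E[Y_{j+1}]\le(3R^2)^k(2/R)^j.$$
For $j=4k+i$ with $i\ge0$, this is at most $(48/R^2)^k4^{-i}\le4^{-i}$. The expected number of epochs is thus at most $4k+4/3\le6k$. ■

**Lemma 5.** *A call of level at most $h$ makes at most $(30k)^h\log R$ expected mistakes, including its last round.*

*Proof:* If $m=0$, no node is ever ambiguous under $F$. A mistake then means that the true label is infeasible, so the call stops by Lemma 2(d). Such a call makes at most one mistake. This covers $h=0$.

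Otherwise, consider one epoch. Choose the first child with the largest lifetime. It runs throughout the epoch; let $M^*$ be its number of mistakes. Each mistake of the parent multiplies the total weight by at most $3/4$. If the parent makes $M$ mistakes in the epoch, then $2^{-M^*}\le R(3/4)^M$, so
$$M\le2.41(M^*+\log R).$$

The choice of this child depends only on $S_1,\dots,S_R$ and the sequence, and not on the child's own randomness. Hence, conditionally on the past and the samples, induction gives $\mathbb E[M^*]\le(30k)^{h-1}\log R$. Summing over epochs and using Lemma 4, the expected total is at most
$$6k\cdot2.41\cdot2(30k)^{h-1}\log R\le(30k)^h\log R.\qquad■$$

**Theorem 1.** *For every integer $1\le\tau\le d$, there is a randomized learner with running time $|\mathbf X|^{O(\tau)}$ whose expected number of mistakes on every realizable sequence is at most*
$$M_\tau=4\,(60d)^{2\lceil\sqrt{d/\tau}\,\rceil+1}\log n.$$
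*The constant in the running time is absolute. In particular, $\tau=1$ gives a polynomial-time learner.*

*Proof:* If $D>\log n$, then $M_\tau\ge n$ and there is nothing to prove. Otherwise $n^{1/D}\ge2$, so $R\le n^{3/D}$. By Lemma 5, the root makes at most $3(60d)^{2D+1}\log n$ expected mistakes.

At most $2R^{2D+1}\le2n^9$ calls run in any round, and each starts at most one epoch in that round. An epoch draws $R\le n^3$ sets. Each draw takes at most $2(3R^2)^k\le2R^{3k}\le2n^{9\tau}$ trials in expectation, and each trial solves at most $2n+1$ linear programs. The expected total time is therefore $|\mathbf X|^{O(\tau)}$.

To obtain a worst-case time bound, stop after $n$ times this expected bound and predict $+1$ afterwards. This happens with probability at most $1/n$ and adds at most one expected mistake. ■

**Remark.** The bound extends to an adversary who chooses each node and label after seeing the earlier predictions. In each round, rerun the learner on the history with fresh randomness. The conditional mistake probabilities then sum to at most $M_\tau$ along every realizable sequence.

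### D. Selective Sampling with Noisy Labels

We add the standard device of querying at random [13]. For an arbitrary sequence, let
$$E^*=\min_{\mathbf w}|\{t:y_t\mathbf w^\top\mathbf x_{i_t}\le0\}|.$$
This is at most the cumulative hinge loss of any linear model.

**Corollary 1.** *For every $q\in(0,1]$, there is a selective sampler with expected time $|\mathbf X|^{O(\tau)}$ that makes $qT$ queries and at most $M_\tau(E^*+1/q)$ mistakes in expectation.*

*Proof:* Predict with Algorithm 1 and query each label independently with probability $q$. Leave the state unchanged in unqueried rounds. Whenever $\emptyset$ dies, discard the stored labels and restart.

The labels in each completed run are inseparable, so they include an error of the best linear model. The expected number of runs is thus at most $1+qE^*$. Given the query coins, Lemma 5 bounds the expected mistakes on the queried rounds of each run by $M_\tau$. Each coin is independent of that round's prediction, so the expected total number of mistakes is at most $M_\tau(1+qE^*)/q$. ■

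## V. Lower Bound Results

We first state the assumptions and the theorem. We then construct a cipher and use it to build hard instances. The letters $k,m,p$ are reused in this section.

### A. Assumptions

Consider two problems with integer parameters $\ell\ge k$. In each, a uniform secret $\mathbf s$ is drawn once, and independent samples $(\mathbf a,b)$ are generated with $\mathbf a$ uniform. A sample is *clean* with probability $1/\ell$. Otherwise $b$ is uniform.

- **Torus LPN:** $\mathbf s\in[0,1)^k$, $\mathbf a\in[0,\ell)^k$ and $b\in[0,1)$. A clean sample has $b=\mathbf a^\top\mathbf s\bmod1$.
- **Field LPN:** $\mathbf s,\mathbf a\in\mathbb F_p^k$ and $b\in\mathbb F_p$, for a prime $p\ge\ell^6$. A clean sample has $b=\mathbf a^\top\mathbf s$.

A problem is *$\mathcal S$-hard* if no circuit of size $\mathcal S$ distinguishes its samples from uniform ones with advantage above $1/\mathcal S$. The circuit may read as many samples and binary digits as its size allows.

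**Assumption T (respectively F).** *For every $\delta'>0$, all sufficiently large $k$ and all $\ell\ge k$, Torus LPN (respectively Field LPN, for every such $p$) is $\ell^{k^{1-\delta'}}$-hard.*

**Discussion.** Assumption F is a quantitative, high-noise form of LPN over large fields [15]. Assumption T is its real analogue. It is formulated here, and we do not derive it from a standard assumption. It resembles continuous LWE [6], with sparse noise in place of small noise.

The noiseless problems are solved by Gaussian elimination or by lattice reduction [24], but guessing $k$ clean samples takes about $\ell^k$ attempts. Combining samples as in [4] costs, heuristically, $\ell^{\Omega(k/\log k)}$. We know of no better attack. Appendix B proves a statistical-query lower bound of $\ell^{\Omega(k)}$ for Torus LPN.

**Theorem 2.** *Fix $\delta\in(0,1/4)$ and a randomized learner. For parts (a) and (b), let $d$ be sufficiently large, $d\le\log^2n$ and $1\le\tau\le d^{1-\delta}$. Suppose that the learner runs in time $|\mathbf X|^\tau$ on $d\times n$ inputs.*

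*(a) Under Assumption T, some realizable input forces at least $\exp((d/\tau)^{1/2-\delta})\log n$ expected mistakes.*

*(b) Under Assumption F, some realizable input forces at least $\exp((d/\tau)^{1/4-\delta})\log n$ expected mistakes.*

*(c) Under Assumption T, if the learner runs in polynomial time and $n$ is sufficiently large, some realizable input with $d=\lceil(\log n)^{2+\delta}\rceil$ forces at least $n^{\delta/20}$ expected mistakes.*

**Remark.** The hard matrices have an all-ones row, so by Lemma 1 they describe spectral models of weighted graphs.

### B. List Ciphers

We need encryption whose decryption is affine over the reals. A ciphertext will be a list of affine functions, one of which returns the message when evaluated at the key.

**Definition 3.** *Let $B\ge\log\ell$ be an integer. Messages are the multiples of $2^{-B}$ in $[-1,1]$. A* list cipher *with key dimension $K$ and list size $\Lambda$ consists of a joint distribution of a key $\boldsymbol\kappa\in[0,1]^K$ and bit strings $\omega_1,\omega_2,\dots$, called pads, together with a circuit of size $\mathrm{poly}(B,K,\Lambda)$. The circuit maps the key, the pad $\omega_j$ and the $j$-th message $m$ to $\Lambda$ affine functions on $\mathbb R^K$. A listed function $g$ is* correct *if $|g(\boldsymbol\kappa)-m|\le2^{-B}$. We require the following.*

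1. *Key entries and coefficients are dyadic numbers with $O(B)$ bits. The coefficients of each function, including the constant term, have absolute sum at most $2^{C_0B}-1$, where $C_0$ is an absolute integer constant.*
2. *For each $j$, with probability at least $1-e^{-\ell}$, the pad $\omega_j$ yields a correct function for every message.*

*The cipher is $(\mathcal S',\epsilon)$*-secure *for $N$ messages if circuits of size $\mathcal S'$ distinguish the encryptions of any two fixed sequences of $N$ messages with advantage at most $\epsilon$.*

**Lemma 6.** *Let $\ell\ge k\ge8$.*

*(a) Torus LPN gives a list cipher with $K=k$ and $\Lambda\le\ell^5$. In this case put $r=1$.*

*(b) Field LPN gives a list cipher with $K=2kr$ and $\Lambda\le\ell^{r+8}$, where $r=O(1+\log(B/\log\ell))$.*

*If the underlying problem is $\mathcal S$-hard, the cipher is $(\mathcal S-\mathrm{poly}(N,B,K,\Lambda),\,2r/\mathcal S)$-secure for $N$ messages.*

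*Proof of (a):* A bar denotes truncation to $4B$ fractional bits. The key is $\boldsymbol\kappa=\bar{\mathbf s}$, and each pad consists of $\ell^2$ fresh truncated samples. For each sample, put $v=(m-\bar b)\bmod1$ and list the functions
$$g(\boldsymbol\kappa)=\bar{\mathbf a}^\top\boldsymbol\kappa+v-z,\qquad z=-1,0,\dots,k\ell+1.$$
The size requirements are immediate.

A pad contains a clean sample with probability at least $1-e^{-\ell}$. For such a sample, $\mathbf a^\top\mathbf s=b+z_0$ and $v=m-\bar b+z_1$, with integers $0\le z_0<k\ell$ and $-1\le z_1\le2$. For $z=z_0+z_1$, the error is at most $(k\ell+k+1)2^{-4B}\le2^{-B}$.

If the samples are replaced by uniform ones, every $v$ is uniform on its grid, independently of the messages. Applying hardness to each of the two message sequences proves security. ■

Part (b) is proved in Appendix A.

### C. Hard Instances

Let $\ell$ be a power of two, and fix an integer $J\ge2$. An *instance of height $h$* consists of three objects:

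- a *pool* of affine functions, each with absolute coefficient sum at most 1;
- a *target* $\mathbf w$ with entries in $[0,1]$;
- a *script* of $M_h=J^h\log\ell$ distinct positions in the pool, with signs $\sigma_1,\dots,\sigma_{M_h}$.

The instance is *sound* if the $j$-th scripted function $f$ satisfies $\sigma_jf(\mathbf w)\ge\gamma_h$ for every $j$, where $\gamma_h$ is defined below. *View $j$* consists of the pool, the first $j$ scripted positions and the first $j-1$ signs.

**Height 0.** The pool consists of the functions $(u-i/\ell)/2$ for $0<i<\ell$. The target is a uniform odd multiple of $1/(2\ell)$ in $[0,1]$. The script is binary search for the target, and $\gamma_0=1/(4\ell)$. This instance is sound, and $\sigma_j$ is uniform given view $j$.

**Height $h$.** Draw $J$ independent instances of height $h-1$, called children, with targets $\mathbf w_1,\dots,\mathbf w_J$. Define
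$$\rho=\gamma_{h-1}/8,\qquad 2^{-B_h}=\rho^{J+1},\qquad \gamma_h=2^{-(C_0+1)B_h}.$$
For each child $i$, draw an independent key $\boldsymbol\kappa_i$, with its pads, for a cipher of precision $B_h$. The new target is
$$(\mathbf u^*,\boldsymbol\kappa_1,\dots,\boldsymbol\kappa_J),\qquad\text{where }\ \mathbf u^*=\sum_{i=1}^J\rho^i\mathbf w_i.$$
Thus the children share the same coordinates, at successively finer scales.

Put $\mathbf c_i=\sum_{i'<i}\rho^{i'}\mathbf w_{i'}$. For every function $f(\mathbf u)=\mathbf x^\top\mathbf u+x_0$ in the pool of child $i$, round $\mathbf x^\top\mathbf c_i$ to the nearest message and encrypt it under $\boldsymbol\kappa_i$. Each function $g$ in the resulting list contributes
$$2^{-C_0B_h}\big(\mathbf x^\top\mathbf u+\rho^ix_0-g(\mathbf z_i)\big)\tag{3}$$
to the new pool, as a function of $(\mathbf u,\mathbf z_1,\dots,\mathbf z_J)$.

The new script concatenates the children's scripts and keeps their signs. Each scripted $f$ is replaced by (3) for the first correct $g$ in its list, or for the first $g$ if none is correct.

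One step adds $JK$ dimensions and multiplies the pool size by $J\Lambda$. It adds $O(B_h)$ bits to the numbers involved. For an absolute constant $C_1$, we have
$$\log\ell\le B_h\le(C_1J)^h\log\ell.\tag{4}$$

**Lemma 7.** *An instance of height $h$ is sound with probability at least $1-hM_he^{-\ell}$.*

*Proof:* Suppose that the children are sound and that every scripted list contains a correct function. At the new target, the bracket in (3) for a scripted function equals
$$\rho^if(\mathbf w_i)+\sum_{i'>i}\rho^{i'}\mathbf x^\top\mathbf w_{i'}+\big(\mathbf x^\top\mathbf c_i-g(\boldsymbol\kappa_i)\big).$$
The last two terms have total absolute value at most $2\rho^{i+1}+2\rho^{J+1}\le\rho^i\gamma_{h-1}/2$. The bracket therefore has the scripted sign and magnitude at least $\rho^{J+1}$. This gives soundness. Induction and a union bound give the probability. ■

**Lemma 8.** *Suppose that every cipher used is $(\mathcal S',\epsilon)$-secure for the number of messages it encrypts. Let $W$ bound the circuit size needed to carry out one step of the construction, given the keys and pads. Then a circuit of size $\mathcal S'-hW$ predicts $\sigma_j$ from view $j$ at height $h$ with probability at most $1/2+hJ\epsilon$.*

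*Proof:* The claim holds for $h=0$. For $h\ge1$, let step $j$ belong to child $i$.

For $i'>i$, the key $\boldsymbol\kappa_{i'}$ enters view $j$ only through its ciphertexts. Fix all randomness except this key and its pads. Its messages and $\sigma_j$ are then fixed. By security, replacing these messages with zeros changes the success probability by at most $\epsilon$. Do this in turn for every $i'>i$.

Now fix all other children and all keys and pads of this step, choosing values that preserve the success probability. They are independent of child $i$. The vector $\mathbf c_i$ and all ciphertexts of the other children are now constants.

The modified view $j$ can therefore be computed from the corresponding view of child $i$ by a circuit of size $W$. Indeed, that child's pool determines its messages, and the fixed key identifies the correct functions. We obtain a predictor of size $\mathcal S'-(h-1)W$ for child $i$, and the induction hypothesis completes the proof. ■

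### D. Proof of Theorem 2

**From instances to mistakes.** Take an instance of height $H$ with at most $n$ functions and at most $d-2$ variables, where $d\le n$. Represent $\mathbf x^\top\mathbf u+x_0$ by the point $(\mathbf x,x_0,1)$. Pad to $n$ points with copies of $(\mathbf 0,0,1)$, and to dimension $d$ with zeros. Present the script first.

If the instance is sound, the weight vector $(\mathbf w,1,\zeta)$ with a small $\zeta>0$ extends the script to a realizable labelling of all points.

Since $J^H\le n$, inequality (4) shows that $|\mathbf X|$, $W$ and all cipher parameters are $n^{O(1)}$. After fixing its coins, each prediction of the time-limited learner is a circuit of size $n^{O(\tau)}$ in the corresponding view. Hence there is a constant $C_2$, depending only on the learner, for which the following conditions suffice:
$$\ell\ge k\ge k_0(\delta'),\qquad \ell^{k^{1-\delta'}}\ge n^{C_2\tau},\qquad HM_He^{-\ell}\le1/8.\tag{5}$$
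Here $k_0(\delta')\ge8$ is the threshold in the assumption.

Under (5), Lemmas 6 and 8 show that the learner errs on each scripted step with probability at least $3/8$. By Lemma 7, unsound instances contribute at most $M_H/8$ to the expectation. So some sound instance forces at least $M_H/4$ expected mistakes.

**Parts (a) and (b).** Let $a=2$ for part (a) and $a=4$ for part (b). Put
$$z=d/\tau\ge d^\delta,\qquad J=2,\qquad H=\lceil z^{1/a-\delta/2}\rceil.$$
By (4), the field cipher has $r=O(H)$. In both cases, Lemma 6 thus gives an absolute integer $C$ such that $K\le CH^{a/2-1}k$ and $\Lambda\le\ell^{CH^{a/2-1}}$. Let
$$G=3CH^{a/2}\le12Cz^{(1-\delta)/2},\qquad k=\lfloor d/G\rfloor,$$
and let $\ell$ be the largest power of two with $\ell^G\le n$. The pool has at most $\ell^G\le n$ functions. There are at most $1+2d/3\le d-2$ variables.

Since $\log n\ge\sqrt d$, for large $d$ we have
$$\log\ell\ge\frac{\log n}{2G}\ge\frac{d^{\delta/2}}{24C}\ge\log d.$$
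Thus $\ell\ge d\ge k$ and $n\le\ell^{2G}$. Also $k\to\infty$ with $d$, and $H\le2\sqrt\ell$. This gives the first and third conditions in (5).

For the second condition, take $\delta'=\delta^2/2$. Then
$$\frac{k^{1-\delta'}}{2G\tau}\ge\frac{z\,d^{-\delta'}}{4G^2}\ge\frac{d^{\delta^2/2}}{576C^2}\ge C_2$$
for large $d$. The forced number of mistakes is therefore at least
$$\frac{2^H\log\ell}{4}\ge\frac{2^H\log n}{8G}\ge\exp(z^{1/a-\delta})\log n.$$

**Part (c).** Use the torus cipher with $k=\lceil(\log n)^{1+\delta/2}\rceil$ and a power of two $\ell\in[k,2k)$. Put
$$J=\lfloor(\log n)^{\delta/2}\rfloor,\qquad H=\left\lfloor\frac{\log n}{7\log\ell}\right\rfloor.$$
The pool has at most $\ell(J\ell^5)^H\le n$ functions, and $3+HJk\le d$ for large $n$. With $\delta'=\delta/8$, both $k^{1-\delta'}$ and $\ell$ are at least $(\log n)^{1+\delta/4}$. So (5) holds for every constant $\tau$. Finally,
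$$\log M_H\ge H\log J=(1-o(1))\frac{\delta\log n}{14+7\delta},$$
which gives $M_H/4\ge n^{\delta/20}$ for large $n$. ■

## VI. Conclusion

We have shown that knowing the graph allows a polynomial-time learner to remove all dependence on margin and precision from its mistake bound, at the price of a factor $\exp(O(\sqrt d\log d))$. Under Assumption T, the exponent $1/2$ is optimal, and polynomial-time learning with $n^{o(1)}$ mistakes ends at rank $(\log n)^{2\pm o(1)}$. It remains open to obtain the exponent $1/2$ from LPN over finite fields, where our argument gives $1/4$.

## Appendix

### A. Proof of Lemma 6(b)

*Proof:* Put $V_1=2^{7B}$ and $V_{j+1}=V_j^{5/6}$. Let $r$ be the last index with $V_r>\ell^6$, so that $r=O(1+\log(B/\log\ell))$. For $j\le r$, fix a prime $p_j\in[V_j,2V_j]$ and a power of two $\beta_j\in[\sqrt{p_j},2\sqrt{p_j})$. Write $P_j=p_1\cdots p_j$ and $P_0=1$.

Draw independent secrets $\mathbf s_j\in\mathbb F_{p_j}^k$. Let $\tilde{\mathbf s}_j\in\{0,\dots,\beta_j-1\}^{2k}$ list the low and then the high base-$\beta_j$ digits of $\mathbf s_j$. The key consists of the blocks $\boldsymbol\kappa_j=\tilde{\mathbf s}_j/\beta_j$.

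To encrypt $m$, start with the integer $m_1=2^Bm$. At stage $j$, take a fresh sample $(\mathbf a,b)$ for $\mathbf s_j$ and set
$$\tilde{\mathbf a}_j=(\mathbf a,\ \beta_j\mathbf a\bmod p_j),\qquad v_j=(m_j-b)\bmod p_j,\qquad m_{j+1}=\left\lfloor\frac{m_j-\tilde{\mathbf a}_j^\top\tilde{\mathbf s}_j}{p_j}\right\rfloor.$$
If $|m_j|\le V_j$, then
$$|m_{j+1}|\le2+2k\beta_j\le8k\sqrt{V_j}\le\ell^2\sqrt{V_j}\le V_{j+1}.$$
In particular, $|m_{r+1}|\le\ell^6$. For every integer $|z|\le\ell^6$, list the function
$$g(\boldsymbol\kappa)=2^{-B}\Big(\sum_{j=1}^rP_{j-1}\big(\beta_j\tilde{\mathbf a}_j^\top\boldsymbol\kappa_j+v_j\big)+P_rz\Big).$$
Repeat the procedure $\ell^{r+1}$ times with fresh samples, which together form the pad. The list has at most $\ell^{r+8}$ functions. The size requirements hold because $\sum_j\log V_j\le42B$.

For a clean sample, $\tilde{\mathbf a}_j^\top\tilde{\mathbf s}_j\equiv b\pmod{p_j}$, so
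$$m_j=\tilde{\mathbf a}_j^\top\tilde{\mathbf s}_j+v_j+p_jm_{j+1}.$$
If all $r$ samples of a repetition are clean, the choice $z=m_{r+1}$ gives $g(\boldsymbol\kappa)=m$. Some repetition has this property with probability at least $1-e^{-\ell}$.

For security, note that the output depends only on the $\tilde{\mathbf a}_j$ and $v_j$. Replace the samples by uniform ones in the order $j=r,\dots,1$. Once the stages after $j$ have been replaced, their values $v$ are uniform and can be generated without $\mathbf s_j$. The integers $m_j$ depend only on the messages and the earlier stages. Hence the replacement at stage $j$ changes the acceptance probability by at most $1/\mathcal S$. The final distribution does not depend on the messages, which gives advantage at most $2r/\mathcal S$. ■

### B. Statistical Queries for Torus LPN

**Lemma 9.** *Let $k\ge2$, and let $\phi(\mathbf a,b)$ be a Borel function with values in $[-1,1]$. Let $\Delta(\mathbf s)$ be its mean on Torus LPN samples with secret $\mathbf s$, minus its mean on uniform samples. Then $\mathbb E_{\mathbf s}[\Delta(\mathbf s)^2]\le4\ell^{-k}$.*

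*Proof:* First suppose that $\phi=\sum_j\phi_j(\mathbf a)e^{2\pi\mathrm ijb}$ is a finite sum. Then
$$\Delta(\mathbf s)=\ell^{-1}\sum_{j\ne0}\mathbb E_{\mathbf a}\big[\phi_j(\mathbf a)e^{2\pi\mathrm ij\mathbf a^\top\mathbf s}\big].$$
By Plancherel's theorem, the $j$-th expectation has $L^2(\mathbb R^k)$ norm $(\ell|j|)^{-k/2}(\mathbb E|\phi_j|^2)^{1/2}$ as a function of $\mathbf s$. The triangle and Cauchy–Schwarz inequalities give the claim, since $\sum_{j\ne0}|j|^{-k}<4$ and $\sum_j\mathbb E|\phi_j|^2\le1$.

For general $\phi$, use its Fejér means in $b$. They are bounded by 1 and converge almost everywhere. The sample distribution averaged over $\mathbf s$ has a density, so dominated convergence applies. ■

By Markov's inequality, the uniform mean is a valid answer to a query of tolerance $\ell^{-k/3}$ for all but a $4\ell^{-k/3}$ fraction of secrets. Distinguishing with constant advantage therefore needs $\Omega(\ell^{k/3})$ such queries.
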